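# Time-Discounted Influence Maximization Beyond Decreasing Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In time-discounted influence maximization (TDIM), a user activated at time $t$ is worth $U(t)$ to the campaigner. The known $(1-1/e-\epsilon)$-approximation requires $U$ to be non-increasing. We remove this requirement. For a non-negative utility $U$, let $r\in[0,1]$ be the largest number such that $U(s)\ge rU(t)$ whenever $s\le t$. We give a randomized polynomial-time $(\rho(r)-\epsilon)$-approximation under the independent cascade (IC), linear threshold (LT), and maximum influence arborescence (MIA) models, where $\rho(0)=0$ and otherwise

$$\rho(r)=\min\Big\{r,\ \min_{0\le z\le 1}\frac{r+(1-r)e^{-z}-e^{-1}}{1-(1-r)z}\Big\}.$$

Non-increasing utilities have $r=1$ and $\rho(1)=1-1/e$. For every $0<r<1$, our ratio exceeds the bound $(1-1/e)r$ obtained from a sub-modular surrogate.

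Under IC and MIA, we prove that beating $\rho(r)$ by a constant is **NP**-hard for *every* fixed utility that satisfies $U(0)\ge U(1)$ and is positive at some time $t\ge1$. This determines the exact approximation threshold of each such utility in these two models.

## 1. INTRODUCTION

Influence maximization asks for $k$ seed users from whom a campaign spreads as widely as possible [15]. Khan [16] made the objective sensitive to time: the campaigner collects $U(t)$ from each user activated $t$ steps after the launch. His main result is that the expected total utility is monotone and sub-modular under the IC, LT, and MIA models whenever $U$ is non-increasing. The greedy algorithm then has ratio $1-1/e-\epsilon$.

Earlier is not always better, however. A user who hears of a film just before the weekend may be more likely to buy a ticket than one who hears of it in midweek. Suppose that one step is a day, and that the utility $0.9^t$ is doubled on the last two days of each week. An extra seed can now lower the objective by reaching users too early. Both monotonicity and sub-modularity are lost.

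We measure how far a utility can rise by

$$r(U)=\inf\{U(s)/U(t):\ 0\le s\le t<\infty,\ U(t)>0\}.$$

Our results are as follows.

- Under IC, LT, and MIA, every non-negative utility admits a $(\rho(r)-\epsilon)$-approximation (Theorem 2).
- Under IC and MIA, no better constant is possible unless $\mathbf{NP}\subseteq\mathbf{BPP}$, provided that $U(0)\ge U(1)$ and $U$ is positive at some $t\ge1$ (Theorem 3).
- For these utilities with $r<1$, under IC, the barrier is the smaller number $(1-1/e)r$ for algorithms that see only polynomially many estimates of the spread of sets of candidate seeds, with worst-case error $k^{-3/2}\mathrm{OPT}$ (Theorem 4).

The weekend utility has $r=5/9$. Its guarantee rises from $0.351$ to $5/9\approx0.556$, which is optimal under IC and MIA. Table 1 gives further values. The formula changes branch at $r^*\approx0.592$.

Table 1: Approximation Ratios (up to $\epsilon$)

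| $r$ | 1 | 0.9 | 0.75 | 0.5 | 0.25 |
|---|---|---|---|---|---|
| Sub-modular surrogate | 0.632 | 0.569 | 0.474 | 0.316 | 0.158 |
| This paper, $\rho(r)$ | 0.632 | **0.624** | **0.610** | **0.500** | **0.250** |

**Related Research and Novelty of Our Work.** Chen et al. [7] studied deadlines, and Cohen et al. [9] and Khan [16] studied general non-increasing utilities. For the untimed objective, Mossel and Roch [19] proved sub-modularity for all sub-modular threshold models, and Chen [6] recently proved a higher-order analogue. Seddighin [22] and Zhang [24] reach $1-1/e-\epsilon$ in nearly linear time. All of these objectives are monotone and sub-modular.

For a utility that rises, the best guarantee we know how to extract from earlier work uses the sandwich idea of Lu et al. [18]. The surrogate $U^-(t)=\min_{s\le t}U(s)$ is non-increasing and satisfies $rU\le U^-\le U$. Applying [16] to $U^-$ gives the ratio $(1-1/e)r-\epsilon$. A similar effect, in which a preferred item displaces a more profitable one, is known to make assortment optimization hard [2].

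We use the facility location relaxation [10, 1] on sampled users, as in [5, 17], together with a known rounding procedure [11, 23, 12]. The usual analysis credits each user with her *most valuable* seed. Our new ingredient is a sharp inequality for her *earliest* seed (Theorem 1). Our hardness proof follows Feige's reduction [14] and its extensions to concave coverage [13, 4], with two new gadgets for early and late arrivals. Theorem 4 uses the hidden-optimum method of [20].

## 2. PRELIMINARIES

A network has a set $V$ of $n$ nodes and directed edges with probabilities in $(0,1]$. A utility is a function $U:\{0,1,2,\ldots\}\to[0,\infty)$ that is not identically zero, and we set $U(\infty)=0$. For the algorithm, we assume that $U(0),\ldots,U(n)$ are given as rational numbers. Let $T(v,S)$ be the random activation time of $v$ from the seed set $S$, and let

$$F(S)=\sum_{v\in V}\mathbb E\big[U(T(v,S))\big].$$

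PROBLEM 1 (TDIM WITH A GENERAL UTILITY). *Given a network, a utility $U$, and a budget $1\le k\le n$, maximize $F(S)$ subject to $|S|=k$.*

We write $\mathrm{OPT}$ for the maximum.

### 2.1 Influence Diffusion Models

We use the possible-world description of each model [15, 8, 16].

**Independent Cascade Model.** Each edge is live independently with its own probability.

**Linear Threshold Model.** The probabilities entering a node sum to at most 1. Each node independently makes at most one incoming edge live, according to these probabilities.

**Maximum Influence Arborescence.** For a target $v$, only the most probable path from each node to $v$ is retained, with ties broken consistently. The retained edges are live independently.

In each case, let $d(w,v)$ be the distance from $w$ to $v$ along live edges. Then

$$T(v,S)\ \text{ has the same distribution as }\ \min_{w\in S}d(w,v).\tag{1}$$

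Our algorithm needs only Equation 1, the identity $d(v,v)=0$, and the ability to sample the vector $d(\cdot,v)$ in polynomial time.

### 2.2 Properties of TDIM

Any rise in $U$ after time 1 can destroy sub-modularity. Let $1\le s<t$ and $U(s)<U(t)$. Consider a large group of users reached by node $a$ at time $t$, and by nodes $b$ and $c$ at time $s$. Adding $c$ to $\{a\}$ loses $U(t)-U(s)$ per user, while adding it to $\{a,b\}$ loses nothing.

For $0<r\le1$, define

$$\varphi_r(z)=r+(1-r)e^{-z}-e^{-1},\qquad \beta(r)=\min_{0\le z\le1}\frac{\varphi_r(z)}{1-(1-r)z},\tag{2}$$

so that $\rho(r)=\min\{r,\beta(r)\}$.

LEMMA 1. *The function $\rho$ is continuous on $[0,1]$, and $\rho(1)=1-1/e$. For $0<r<1$, we have $(1-1/e)r<\rho(r)<1-1/e$. Moreover, $\rho(r)=r$ exactly when $r\le r^*$, where $r^*\approx0.592$ is the root of $r(1-r)(1-\ln r)=1/e$ in $[1/e,1]$.*

PROOF. The quotient in Equation 2 equals $1-1/e$ at $z=0$ and at $z=1$, and it is constant if $r=1$. If $r<1$, its numerator is strictly convex and its denominator is affine, so $\beta(r)<1-1/e$. Also,

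$$\varphi_r(z)=(1-1/e)r+(1-r)(e^{-z}-e^{-1}),$$

and the denominator is at most 1. Hence $\beta(r)>(1-1/e)r$ for $r<1$. Continuity follows because $\beta$ is continuous on $(0,1]$ and $0\le\rho(r)\le r$.

The inequality $\beta(r)\ge r$ rearranges to $(1-r)\min_z(e^{-z}+rz)\ge1/e$. For $r\le1/e$, the minimum is $1/e+r$ and the inequality holds. For $r\ge1/e$, the left side is $r(1-r)(1-\ln r)$. Its derivative $(1-2r)\ln(1/r)-r$ is negative on $[1/e,1]$, which gives the last claim. □

The next theorem takes the place of sub-modularity. Think of the nodes that reach a user, listed in order of arrival. Node $i$ would yield utility $u_i$, and it is a seed with probability $q_i$, given that no earlier node is.

THEOREM 1. *Let $0<r\le1$, and let $u_1,\ldots,u_m\ge0$ satisfy $u_i\ge ru_j$ whenever $i\le j$. Let $0\le y_i\le q_i\le1$ for all $i$, with $\sum_iy_i\le1$. Then*

$$\sum_{i=1}^m u_i\,q_i\prod_{j<i}(1-q_j)\ \ge\ \rho(r)\sum_{i=1}^mu_iy_i.\tag{3}$$

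PROOF. We first reduce to the case where all $u_i$ lie in $[r,1]$. Delete any trailing zeros of $u$. Put $M_i=\max_{j\ge i}u_j$, $M_{m+1}=0$, and $\theta_i=u_i/M_i\in[r,1]$. Then

$$u=\sum_{l=1}^m(M_l-M_{l+1})\,(\theta_1,\ldots,\theta_l,0,\ldots,0).$$

The coefficients are non-negative, and both sides of Equation 3 are linear in $u$. So it suffices to treat each list $(\theta_1,\ldots,\theta_l)$, and we assume from now on that $u_i\in[r,1]$.

We prove Equation 3 on the larger box $q_i\in[1-e^{-y_i},1]$. Its left side $L$ is affine in each $q_i$, so the minimum is attained at a corner. There are two kinds of corners.

**Case 1.** Some $q_i$ equals 1. The weights $q_i\prod_{j<i}(1-q_j)$ then sum to 1. Hence $L\ge r\ge\rho(r)\sum_iu_iy_i$.

**Case 2.** $q_i=1-e^{-y_i}$ for every $i$. Let $Y=\sum_iy_i$, which we may assume is positive. Divide $[0,1]$ into consecutive intervals of lengths $y_i/Y$, and let $u(\xi)=u_i$ on the $i$-th interval. Since $Y\le1$,

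$$L=Y\int_0^1u(\xi)e^{-Y\xi}\,d\xi\ \ge\ Y\int_0^1u(\xi)e^{-\xi}\,d\xi.$$

Choose $z\in[0,1]$ with $\int_0^1u=1-(1-r)z$. Let $u^*$ equal $r$ on $[0,z)$ and 1 on $[z,1]$. Then $\int_0^1(u-u^*)=0$, and

$$\big(u(\xi)-u^*(\xi)\big)\big(e^{-\xi}-e^{-z}\big)\ge0\quad\text{for all }\xi.$$

Integrating gives $\int_0^1ue^{-\xi}\,d\xi\ge\int_0^1u^*e^{-\xi}\,d\xi=\varphi_r(z)$. Therefore

$$L\ge Y\varphi_r(z)\ge\beta(r)\,Y\big(1-(1-r)z\big)=\beta(r)\sum_iu_iy_i.\qquad\square$$

## 3. ALGORITHMS

Fix $\epsilon,\delta\in(0,1)$. The algorithm samples users, solves a linear program, and rounds the solution. It does not need to know $r$.

**Sampling.** Let $N=\lceil8n^2\epsilon^{-4}\ln(4n/\delta)\rceil$. Independently for $j=1,\ldots,N$, choose a uniform user $v_j$ and sample the vector $d_j=d(\cdot,v_j)$. By Equation 1,

$$\widehat F(S)=\frac nN\sum_{j=1}^NU\Big(\min_{w\in S}d_j(w)\Big)$$

is an unbiased estimate of $F(S)$.

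**Relaxation.** Solve

$$\begin{aligned}\Lambda=\max\ \ &\frac nN\sum_{j=1}^N\sum_{w\in V}U(d_j(w))\,y_{jw}\\ \text{such that}\ \ &0\le y_{jw}\le x_w\le1,\qquad\sum_wy_{jw}\le1,\qquad\sum_wx_w=k.\end{aligned}\tag{4}$$

Every $k$-set $S$ satisfies $\widehat F(S)\le\Lambda$. Indeed, take $x$ to be the indicator of $S$, and assign each sample to one of its earliest seeds.

**Rounding.** We round $x$ by pivotal sampling [11, 23]. The next lemma is known [12], and we include a proof for completeness.

LEMMA 2. *Given $x\in[0,1]^V$ with integer sum $k$, one can sample in polynomial time a set $S$ of size exactly $k$ such that, for all $A\subseteq V$ and $w\notin A$,*

$$\Pr[w\in S,\ S\cap A=\emptyset]\ge x_w\Pr[S\cap A=\emptyset].\tag{5}$$

PROOF. We construct the indicator vector $X$ of $S$ recursively. A vector with one coordinate is already integral. Otherwise, let $c=0$ if $x_1+x_2\le1$, and let $c=1$ if not. Put $x_*=x_1+x_2-c$, and round $(x_*,x_3,\ldots,x_n)$ to $(X_*,X_3,\ldots,X_n)$.

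Since $x_1$ lies between $x_*$ and $c$, some $p\in[0,1]$ satisfies $px_*+(1-p)c=x_1$. Toss an independent coin. Set $(X_1,X_2)=(X_*,c)$ with probability $p$, and $(X_1,X_2)=(c,X_*)$ otherwise. By induction, $\mathbb EX=x$ and $\sum_wX_w=k$.

We claim that $\mathrm{Cov}(f,g)\le0$ for non-decreasing functions $f,g$ of disjoint sets of coordinates. Conditioned on the coin, this holds by induction. It remains to consider the covariance of the two conditional means. If one function uses neither $X_1$ nor $X_2$, its conditional mean is constant. Otherwise each uses exactly one of them, and the coin decides which receives $X_*$ and which receives $c$. Either $X_*\ge c$ always or $X_*\le c$ always, so the conditional means move in opposite directions. This proves the claim.

Equation 5 follows by taking $f=X_w$ and $g=\max_{a\in A}X_a$, with $g=0$ if $A$ is empty. □

The algorithm rounds $x$ independently $\lceil(2/\epsilon)\ln(2/\delta)\rceil$ times and returns the set with the largest $\widehat F$.

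THEOREM 2. *Under the* IC*,* LT*, and* MIA *models, for every non-negative utility $U$, the algorithm returns a $k$-set $S$ with $F(S)\ge(\rho(r(U))-\epsilon)\,\mathrm{OPT}$ with probability at least $1-\delta$.*

PROOF. Write $r=r(U)$ and $\rho=\rho(r)$. We may assume $\rho>\epsilon$, and hence $r>\epsilon$. Then $U(0)>0$, and we scale so that $U(0)=1$. It follows that $U\le1/\epsilon$ and $\mathrm{OPT}\ge k$.

By Hoeffding's inequality, each fixed $S$ satisfies

$$\Pr\big[|\widehat F(S)-F(S)|>\epsilon k/4\big]\le2\exp\big(-N\epsilon^4k^2/(8n^2)\big).$$

There are at most $n^k$ sets of size $k$. So with probability at least $1-\delta/2$, all of them are estimated to within $\epsilon\,\mathrm{OPT}/4$. Fix samples with this property. Then $\Lambda\ge(1-\epsilon/4)\mathrm{OPT}$.

Consider one rounding $S$ and one sample $j$. List the nodes with finite $d_j$ as $w_1,\ldots,w_m$, in non-decreasing order of $d_j$. Put $u_i=U(d_j(w_i))$ and

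$$q_i=\Pr[w_i\in S\mid w_1,\ldots,w_{i-1}\notin S],$$

with $q_i=1$ if the condition has probability zero. Lemma 2 gives $q_i\ge x_{w_i}\ge y_{jw_i}$. The expected utility of sample $j$ is exactly the left side of Equation 3. Applying Theorem 1 and summing over $j$ yields

$$\mathbb E[\widehat F(S)]\ge\rho\Lambda.$$

Since $\widehat F(S)\le\Lambda$ always, one rounding reaches $(\rho-\epsilon/2)\Lambda$ with probability at least $\epsilon/2$. Some repetition therefore does so with probability at least $1-\delta/2$. In that case the returned set satisfies

$$F(S)\ge(\rho-\epsilon/2)(1-\epsilon/4)\,\mathrm{OPT}-\epsilon\,\mathrm{OPT}/4\ge(\rho-\epsilon)\,\mathrm{OPT}.\qquad\square$$

**Time Complexity.** Each sample needs a constant number of shortest-path searches. The linear program has $\mathcal O(nN)$ variables and constraints, and each rounded set is evaluated in $\mathcal O(nN)$ operations. The total time is polynomial in the input size, $1/\epsilon$, and $\ln(1/\delta)$.

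## 4. LOWER BOUNDS

In this section, $U$ is fixed and positive at some time $t\ge1$. Define

$$r_1(U)=\inf\{U(s)/U(t):\ 1\le s\le t<\infty,\ U(t)>0\}.$$

If $U(0)\ge U(1)$, then $r_1(U)=r(U)$.

**Hardness of Approximation.** We realize each of the two cases in the proof of Theorem 1 by a family of hard instances.

THEOREM 3. *Fix such a utility $U$ and $\epsilon>0$. Under* IC *and under* MIA*, it is* **NP***-hard to approximate* $\mathrm{OPT}$ *within $\rho(r_1(U))+\epsilon$, even on acyclic networks. In particular, if $U(0)\ge U(1)$, the ratio of Theorem 2 is optimal for these models unless $\mathbf{NP}\subseteq\mathbf{BPP}$.*

PROOF. Choose $1\le s\le t$ such that $r'=U(s)/U(t)\le1$ is arbitrarily close to $r_1(U)$. By continuity of $\rho$, it suffices to obtain a gap arbitrarily close to $\rho(r')$. Scale so that $U(t)=1$, and let $U^*=\max_{\tau\le t}U(\tau)$. Fix a small rational $\eta>0$ and an integer $h\ge\eta^{-2}$.

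We reduce from Label Cover. An instance is a bi-regular bipartite graph with sides $A$ and $B$, with a map $\pi_f:\Sigma_A\to\Sigma_B$ on each edge $f$. A labeling satisfies $f=(a,b)$ if $\pi_f$ maps the label of $a$ to the label of $b$. For every $\zeta>0$, there are constant-size alphabets for which it is **NP**-hard to distinguish the following cases [3, 21, 14]:

- YES: some labeling satisfies every edge.
- NO: every labeling satisfies at most a $\zeta$ fraction of the edges.

We take $D=2h/\eta$ and $\zeta=\eta/(2h^2D^2)$.

*Candidates and clients.* The *candidates* are the pairs $(a,\sigma)\in A\times\Sigma_A$, and the budget is $k=|A|$. A *test* consists of a uniform $b\in B$ and independent uniform edges $f_i=(a_i,b)$, for $i=1,\ldots,h$. By regularity, each $a_i$ is uniform in $A$.

A *pattern* is a vector of $h$ entries, each of which is early (time $s$), late (time $t$), or absent (time $\infty$). We will choose a distribution $\mathcal D$ on patterns, with rational probabilities, in which each entry is early with probability $p_1$ and late with probability $p_2$.

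A *client* consists of a test and independent patterns $\omega_\gamma\sim\mathcal D$, one for each $\gamma\in\Sigma_B$. Candidate $(a,\sigma)$ reaches this client at time

$$\min\{\omega_{\pi_{f_i}(\sigma)}(i):\ a_i=a\},$$

where an empty minimum is $\infty$. For a set $S$ of candidates, let $\mathrm{val}(S)$ be the expected utility of the first time at which $S$ reaches a random client.

*The network.* List $J\ge kU^*/\eta$ clients, with repetitions, so that a uniform entry of the list has the client distribution. As $h$, $\Sigma_B$, and $\mathcal D$ are constant, $J$ can be taken polynomial. Create one node per candidate and a group of $W$ nodes per listed client.

If a candidate reaches a client at a finite time $\tau$, attach to the candidate a private directed path of $\tau-1$ new nodes. Join its last node, which is the candidate itself if $\tau=1$, to all $W$ nodes of the group. Give every edge probability 1. Choose $W\ge n_0U^*/\eta$, where $n_0$ is the number of nodes outside the groups.

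The network is acyclic and has at most one path between any two nodes, so IC and MIA agree on it. All finite distances are at most $t$. A seed that is not a candidate affects at most one group. Hence, for a $k$-set $S'$ whose set of candidates is $S$,

$$\frac{F(S')}{JW}\le\mathrm{val}(S)+2\eta.\tag{6}$$

If $S'=S$, we also have $F(S')\ge JW\,\mathrm{val}(S)$.

*The YES case.* Seed the $k$ candidates given by a satisfying labeling. In every test, all $h$ labels project to the same $\gamma$. Thus $\mathrm{OPT}\ge cJW$, where

$$c=\mathbb E_{\omega\sim\mathcal D}\Big[U\big(\min_i\omega(i)\big)\Big].$$

*The NO case.* Let $S$ consist of at most $k$ candidates, and put $S_a=\{\sigma:(a,\sigma)\in S\}$. For a test, put $C_i=\pi_{f_i}(S_{a_i})$ and $\ell=\sum_i|C_i|$. Then $\mathbb E|S_{a_i}|\le1$ and $\mathbb E\ell\le h$. Call the test *clean* if the sets $C_i$ are pairwise disjoint.

We claim that a test is clean with probability at least $1-\eta$. By Markov's inequality, some $|S_{a_i}|$ exceeds $D$ with probability at most $h/D$. Now label each $a$ with a uniform element of $S_a$. Independently, for each $b$, pick a uniform incident edge $f'=(a',b)$ and label $b$ with a uniform element of $\pi_{f'}(S_{a'})$. Use arbitrary labels when these sets are empty. For any $i\ne j$, the expected fraction of satisfied edges is at least

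$$D^{-2}\Pr\big[C_i\cap C_j\ne\emptyset,\ |S_{a_i}|\le D,\ |S_{a_j}|\le D\big].$$

This fraction is at most $\zeta$. So a test fails to be clean with probability at most $h/D+h^2D^2\zeta=\eta$, as claimed.

A client is first reached at time $\min\{\omega_\gamma(i):1\le i\le h,\ \gamma\in C_i\}$. In a clean test, these $\ell$ entries belong to different patterns and are therefore independent. The client's expected utility is then

$$g(\ell)=r'+(1-r')(1-p_1)^\ell-(1-p_1-p_2)^\ell\ \ge0.$$

In any other test it is at most 1. Together with Equation 6, this gives

$$\frac{F(S')}{JW}\le\mathbb E[g(\ell)]+3\eta.\tag{7}$$

We now choose $\mathcal D$.

**Case 1.** $\rho(r')=r'$. With probability $\eta$, make all entries early. Otherwise make one uniformly chosen entry late and the rest absent. Then $c\ge1-\eta$, $p_1=\eta$, and $p_2\le1/h$.

A client earns more than $r'$ only if one of its $\ell$ entries is late and none is early. Since $\ell\eta(1-\eta)^{\ell-1}\le1$,

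$$g(\ell)\le r'+\ell p_2(1-\eta)^{\ell-1}\le r'+\frac1{\eta h}\le r'+\eta.$$

By Equation 7, the gap is at most $(r'+4\eta)/(1-\eta)$, which tends to $r'$ as $\eta\to0$.

**Case 2.** $\rho(r')=\beta(r')<r'$. Fix a rational $z\in[0,1]$. Choose one entry uniformly, and make it early with probability $z$ and late otherwise. Make the rest absent. Then $c=1-(1-r')z$, $p_1=z/h$, and $p_1+p_2=1/h$.

Put $\lambda=\ell/h$. We have $(1-z/h)^\ell\le e^{-z\lambda}$ and

$$e^{-\lambda}-(1-1/h)^\ell\le\frac{\ell\,e^{-(\ell-1)/h}}{2h^2}\le\frac1h.$$

Hence $g(\ell)\le\psi(\lambda)+\eta$, where $\psi(\lambda)=r'+(1-r')e^{-z\lambda}-e^{-\lambda}$.

The function $\psi$ need not be concave, but it lies below its tangent at 1. To see this, write

$$\psi'(\lambda)=e^{-\lambda}\Big[1-(1-r')\,z\,e^{(1-z)\lambda}\Big].$$

The bracket is non-increasing in $\lambda$. It is non-negative at $\lambda=1$, because $ze^{1-z}\le1$. Thus $\psi'(\lambda)\ge\psi'(1)\ge0$ for $\lambda\le1$, and $\psi'(\lambda)\le\psi'(1)$ for $\lambda\ge1$. Since $\mathbb E\lambda\le1$,

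$$\mathbb E[\psi(\lambda)]\le\psi(1)+\psi'(1)(\mathbb E\lambda-1)\le\psi(1)=\varphi_{r'}(z).$$

By Equation 7, the gap is at most $(\varphi_{r'}(z)+4\eta)/(1-(1-r')z)$. Taking $z$ near a minimizer in Equation 2 and $\eta$ small brings this arbitrarily close to $\beta(r')$. □

Edges of probability 1 are not essential. Lowering all probabilities to $1-\xi$ changes $F$ by at most $\xi nU^*$ times the number of edges, which is negligible for a suitable inverse-polynomial $\xi$.

**Algorithms Based on Spread Estimates.** The greedy method of [16] sees the network only through estimates of the objective. Our linear program uses more, namely the arrival time of each node at each sampled user. We now show that estimates alone, at an accuracy sufficient for greedy, cannot give Theorem 2.

Let $F_\tau(S)$ be the expected number of nodes active by time $\tau$. For every utility, the objective is a linear combination of these functions. An *estimate-based* algorithm is given $k$ and a list of candidate seeds, and must return $k$ candidates. It may query $F_\tau(S)$ for any $\tau$ and any set $S$ of candidates. Each answer may have an adversarial additive error of up to $k^{-3/2}\mathrm{OPT}$, where $\mathrm{OPT}$ is now taken over $k$-sets of candidates.

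Over $k$ greedy steps, such errors add up to $\mathcal O(k^{-1/2})\mathrm{OPT}$. So greedy on the surrogate $U^-$ still achieves $(1-1/e)r(U)-o(1)$.

THEOREM 4. *Fix $U$ with $r_1(U)<1$, and $\epsilon>0$. For all large $k$, no randomized estimate-based algorithm making at most $\exp(k^{1/6})$ queries has expected ratio at least $(1-1/e)\,r_1(U)+\epsilon$ on all* IC *instances.*

PROOF. Fix a small rational $\eta\in(0,1)$. Choose $1\le s<t$ with $r'=U(s)/U(t)<\min\{1,r_1(U)+\eta\}$. Put $q=1-1/k$ and $p=(1+\eta)/(\eta k)$, and define $p'$ by $q(1-p')=1-p$. For large $k$, both $p$ and $p'$ lie in $(0,1)$.

There are $k^3$ candidates. A uniformly random $k$-set $O=\{o_1,\ldots,o_k\}$ is hidden among them, and the others are *decoys*. There are $k$ main groups of $W$ users each, and one extra group of $\eta kW$ users. A $(\tau,\alpha)$*-link* from a candidate to a group is a private path as in Theorem 3, of length $\tau$, whose final edges have probability $\alpha$. We add the following links.

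- Candidate $o_i$ has a $(t,1)$-link to main group $i$ and an $(s,p)$-link to the extra group.
- Each decoy has an $(s,1/k)$-link to every group and a $(t,p')$-link to the extra group.

Count nodes in units of $kW$. Take $W$ so large that the nodes outside the groups amount to at most $k^{-2}$ units. Seeding $O$ shows that $\mathrm{OPT}\ge U(t)$.

Suppose that $S$ contains $a$ decoys and $b$ members of $O$. The expected amount of group users still inactive at time $\tau$ is

$$\begin{cases}1+\eta,&\tau<s,\\ q^a\big(1+\eta(1-p)^b\big),&s\le\tau<t,\\ q^a(1-b/k)+\eta(1-p)^{a+b},&\tau\ge t.\end{cases}$$

Define the *reference answer* to be $1+\eta$ minus this expression evaluated at $(a,b)=(|S|,0)$. It does not depend on $O$. We have $\eta p=(1+\eta)/k$, and $0\le(1-x)^b-(1-bx)\le b^2x^2/2$ for $x\in[0,1]$. So the first-order terms in $b$ cancel, and the reference answer has error at most

$$\frac{2q^ab^2}{\eta k^2}+k^{-2}.\tag{8}$$

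If $|S|>k^2$, then $q^a\le e^{1-k}$ and the error is $o(k^{-3/2})$. If $|S|\le k^2$ and $S$ is independent of $O$, then $\Pr[b\ge j]\le\binom{k^2}{j}k^{-2j}\le1/j!$. Thus, for large $k$, we have $b\le k^{1/5}$ except with probability $\exp(-k^{1/5})$. In that event the error is again $o(k^{-3/2})$.

Let the adversary give the reference answer whenever it is within the tolerance, and the true value otherwise. Consider the run of the algorithm on reference answers alone. Its queries and output are independent of $O$. By a union bound, with probability $1-o(1)$ this is the actual run and its output has $b\le k^{1/5}$. The output then has value at most

$$U(t)\big(r'(1-q^k)+b/k+\eta+o(1)\big)\le\big((1-1/e)\,r_1(U)+2\eta+o(1)\big)\,\mathrm{OPT}.$$

By symmetry, $\mathrm{OPT}$ does not depend on $O$. Taking $\eta<\epsilon/2$ and averaging over $O$ gives the required instance. □

## 5. CONCLUSIONS

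We extended the approximation guarantee for TDIM from non-increasing utilities to all non-negative utilities under IC, LT, and MIA. The ratio depends only on the largest relative rise of the utility, and it is positive whenever that rise is bounded. Under IC and MIA, it is the exact threshold for every non-trivial utility with $U(0)\ge U(1)$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$. We do not claim optimality under LT, or when a low value of $U(0)$ makes $r(U)<r_1(U)$. Our algorithm is polynomial but has not been tuned or tested experimentally. Reaching the same ratio in nearly linear time is a natural next step.
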